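# A Short Proof of the Devanur–Sivan–Azar Theorem for Stochastic Adwords

Claude

*Autonomous unpublished manuscript*

Devanur, Sivan and Azar proved that when adwords queries are drawn i.i.d. from an unknown distribution, an online algorithm can earn $\sum_i C_i\big(1-\frac{k_i^{k_i}}{k_i!\,e^{k_i}}\big)\ge\sum_i C_i\big(1-\frac{1}{\sqrt{2\pi k_i}}\big)$ in expectation. Here $k_i$ is the budget-to-bid ratio of advertiser $i$, taken to be an integer, and $C_i$ is what $i$ spends in an optimal solution of the expected linear program. Their algorithm has to be told the $C_i$'s. We prove the theorem from a single lemma, a deterministic inequality about one advertiser. The inequality is affine in $C_i$, so it needs checking only at zero and at the full budget, and both cases are telescoping sums. The proof also shows that the $C_i$'s need not be known: the budgets, the maximum bids and the number of queries suffice. For non-integral $k_i$ it gives the coefficient $1-e^{-k_i}k_i^{\lfloor k_i\rfloor}/\lfloor k_i\rfloor!$, which is the best possible against the expected linear program.

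**Additional Key Words and Phrases:** Adwords, online algorithms, unknown distributions, potential functions

## 1. INTRODUCTION

A search engine sells each incoming query, on the spot, to one of several advertisers. The winner pays its bid, up to a total of its budget, and the search engine wants to collect as much as it can. This is the adwords problem of [Mehta et al. 2005]. We study it in the *unknown distribution model*, where the queries are independent samples from a distribution that is hidden from the algorithm. The benchmark is a linear program, the *distribution instance*, in which each query appears its expected number of times.

The main theorem of [Devanur et al. 2012] says how much of this benchmark can be earned online. Suppose that the budget of advertiser $i$ is an integer multiple $k_i$ of its largest bid, and that $i$ spends $C_i$ in an optimal solution of the distribution instance. Then an algorithm that is given the $C_i$'s can earn at least $\sum_i C_i(1-1/\sqrt{2\pi k_i})$ in expectation.

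The original proof analyzes a hypothetical algorithm that knows the distribution, in three stages of increasing generality. It then transfers the bound to a real algorithm through a two-level hybrid argument. We give a direct proof of about a page. Its only outside facts are that a sum of independent Poisson variables is Poisson and, to put the bound in square-root form, Stirling's inequality. Table I shows what becomes of each step.

*Table I. The two proofs compared.*

| Step | [Devanur et al. 2012] | This paper |
|---|---|---|
| Single bid value, saturated budget | Monotonicity and limit of a truncated binomial mean, from [Yan 2011] | A one-line Poisson sum, (7) |
| Arbitrary bids | An extremal theorem of [León and Perron 2003], used twice | No separate case; a chord inequality, (5), covers all bids |
| Unsaturated budget | Term-by-term comparison of binomial tails | Linearity in $C_i$ |
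| Unknown distribution | Two-level hybrid argument | A maximum is at least an average, (8) |

Linearity is the main new step, and it also strengthens the result. Our algorithm treats every advertiser as though its budget were going to be saturated, so it never uses the $C_i$'s. Devanur et al. suggested in their conclusion that an algorithm designed for saturated instances ought to work in general, and left this open.

Our algorithm is not identical to theirs. Like theirs, it knows the number of queries and the maximum bids, and its guarantee holds in expectation. When $k_i$ is not an integer, the bound $1-1/\sqrt{2\pi k_i}$ cannot be taken literally: it is false for $k_i=3/2$. For such $k_i$ we prove the best possible coefficient, which is at least $1-1/\sqrt{2\pi\lfloor k_i\rfloor}$.

### 1.1. Related Work

The closest work is [Devanur et al. 2012], which contains the only earlier proof of the theorem that we know. We take from it the idea of valuing a remaining budget by an imaginary stream of maximum bids. Their stream is binomial with a rate set by $C_i$, while ours is Poisson with a rate set by the budget. For known distributions, the corresponding ratio was obtained at the same time by [Alaei et al. 2012].

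Without the $C_i$'s, [Devanur et al. 2019] give a short potential-function proof that the greedy algorithm has ratio $1-1/e$, which settles the case $k_i=1$. The algorithm of [Kesselheim et al. 2014] has ratio $1-O(1/\sqrt{k})$ for $k=\min_i k_i$, even in random order. It solves a linear program for each query, and its analysis gives a much larger constant than $1/\sqrt{2\pi}$. Thus the order of the loss without the $C_i$'s was already known. To our knowledge the sharp, per-advertiser bound was not.

Our proof uses several familiar techniques. Ranking advertisers by discounted bids comes from [Mehta et al. 2005], and splitting revenue into a discounted part and a remainder comes from the primal-dual analysis of [Buchbinder et al. 2007]. Discounts that vary with time appear in [Huang et al. 2019]. Combining a greedy choice with a regret bound valid on every input sequence is the method of [Gupta and Molinaro 2014; Agrawal and Devanur 2015; Balseiro et al. 2020], who treat more general problems without sharp constants. Our lemma can be read as such a regret bound. Its potential is in the spirit of the predictor of [Cover 1967], which also averages over a random future. Bounding a convex function by its chord is classical; see, for example, [Hoeffding 1963].

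Recently, [Dütting et al. 2026] and [Afshinmehr and Ashuri 2026] determined the optimal ratio for online stochastic matching, without weights and with weights and free disposal respectively. Those ratios concern known distributions and are measured against the hindsight optimum, so they are incomparable with ours.

### 1.2. The Algorithm

Fix an advertiser with budget $B$ and maximum bid $b$, and let $m$ be the number of queries. Imagine that from now on it receives bids of size $b$ in a Poisson stream worth $B/m$ per step on average. Let $U$ be the expected amount of its budget that this stream would leave unspent. Selling it one real bid of size $b$ would lower $U$ by some amount $\sigma b$. We call $\sigma$ its *discount*, and we give each query to the advertiser with the largest discounted bid.

For example, let the bids be 0 or 1 and the budgets be integers. Then $\sigma$ is the probability that the imaginary stream fails to exhaust the remaining budget. The query goes to the interested advertiser who is most likely to have room left at the end.

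The analysis follows $U$. Selling a bid $a$ lowers $U$ by at least $\sigma a$, and the passing of one step raises $U$ by at most $\sigma B/m$. This yields the bound needed for an advertiser who spends everything in the benchmark. The actual payment is also at least $\sigma a$, which yields the bound needed for an advertiser who spends nothing in the benchmark. Every other case is a convex combination of these two.

## 2. PRELIMINARIES AND MAIN RESULTS

### 2.1. Adwords problem

Each of $n$ advertisers has a budget $B_i$ and a bid bound $b_i\in(0,B_i]$. Put $k_i=B_i/b_i$, $\gamma_i=1/k_i$ and $\gamma=\max_i\gamma_i$. The algorithm is told the $B_i$'s, the $b_i$'s and the number $m$ of queries.

In each step a query $j$ arrives with bids $b_{ij}\in[0,b_i]$, and the algorithm irrevocably gives it to at most one advertiser. That advertiser pays the smaller of its bid and its remaining budget. The revenue is the sum of all payments. We write $z^+=\max(z,0)$.

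### 2.2. Distribution instance

The queries are independent, and each equals $j$ with an unknown probability $p_j$. (For a distribution that is not discrete, read $\sum_j p_j(\cdot)$ as an expectation.) The distribution instance is the linear program

$$
\begin{aligned}
\text{maximize } \sum_i C_i \quad\text{s.t.}\quad
& C_i=\sum_j m\,p_j\,b_{ij}\,x_{ij}\le B_i && \forall i,\\
& \sum_i x_{ij}\le 1 && \forall j,\\
& x_{ij}\ge 0 && \forall i,j.
\end{aligned}
\tag{1}
$$

We call $C_i$ the *consumption* of advertiser $i$ and denote the optimal value by $\mathrm{OPT}$. As in [Devanur et al. 2012], the *competitive ratio* is expected revenue divided by $\mathrm{OPT}$.

### 2.3. Results

For real $k\ge1$, define

$$
\delta(k)=\frac{e^{-k}\,k^{\lfloor k\rfloor}}{\lfloor k\rfloor!}.
$$

Let $\ell=\lfloor k\rfloor$. The function $e^{-y}y^\ell$ decreases for $y\ge\ell$, and Stirling's inequality states that $\ell!\ge\sqrt{2\pi\ell}\,(\ell/e)^\ell$. Therefore

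$$
\delta(k)\le\frac{\ell^\ell}{\ell!\,e^\ell}\le\frac1{\sqrt{2\pi\lfloor k\rfloor}}.
\tag{2}
$$

**THEOREM 2.1.** *There is a deterministic online algorithm for the adwords problem, given only $m$, the budgets $B_i$ and the bid bounds $b_i$, with the following guarantee. For i.i.d. queries from any distribution, and for the consumptions $C_i$ of any feasible solution of (1), its expected revenue is at least*

$$
\sum_i C_i\,\big(1-\delta(k_i)\big).
$$

*Remark 2.2.* The theorem relates to the statements of [Devanur et al. 2012] as follows.

1. For integral $k_i$ and an optimal solution of (1), the bound is
$$\sum_i C_i\Big(1-\frac{k_i^{k_i}}{k_i!\,e^{k_i}}\Big)\ \ge\ \sum_i C_i\Big(1-\sqrt{\frac{\gamma_i}{2\pi}}\Big).$$
This is their Theorem 2.2 together with the sharper form in their Remark 2.3, without the assumption that the $C_i$'s are given.

2. Their Theorem 2.2 does not mention integrality, although their analysis rounds $1/\gamma$ down just after their Lemma 3.1. By (2), Theorem 2.1 implies the rounded statement. Section 3.4 shows that the unrounded statement is false in general, and that $1-\delta(k)$ is the best coefficient for every real $k\ge1$. So we obtain the unrounded coefficient at every ratio for which it is valid.

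Since $\lfloor k\rfloor\ge k/2$ for $k\ge1$, Theorem 2.1 and (2) give the following.

**COROLLARY 2.3.** *In the setting of Theorem 2.1, the competitive ratio is at least $1-1/\sqrt{2\pi\lfloor1/\gamma\rfloor}\ge1-\sqrt{\gamma/\pi}$.*

This proves Conjecture 7.1 of [Devanur et al. 2012], a ratio of $1-O(\sqrt\gamma)$ without the $C_i$'s, which also follows from [Kesselheim et al. 2014]. For integral $1/\gamma$ it proves their Conjecture 7.2 as well, since that conjecture allows the loss $\sqrt{\gamma/2\pi}$ to grow further with $\sum_iB_i/\mathrm{OPT}\ge1$.

*Organization.* Section 3 proves Theorem 2.1 and gives the matching example. Section 4 extends the proof to distributions that change over time.

## 3. GENERAL INSTANCES WITHOUT CONSUMPTION INFORMATION

### 3.1. A distribution independent algorithm

For $0\le t\le m$ and real $r$, define

$$
U_i^t(r)=\mathbb E\big[(r-b_iN_i^t)^+\big],\qquad N_i^t\sim\mathrm{Poisson}\Big(k_i\,\frac{m-t}{m}\Big).
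\tag{3}
$$

This is a fixed function of $r$, given by a finite sum, and it does not depend on the query distribution. From $z\mapsto z^+$ it inherits the properties of being convex, nondecreasing, 1-Lipschitz, and zero for $r\le0$. At the last step, $U_i^m(r)=r^+$.

---

**ALGORITHM 1:** Largest discounted bid

**Input:** The budgets $B_i$, the bid bounds $b_i$, and $m$.

Set $R_i^0=B_i$ for all $i$. For $t=1,\dots,m$:

1. Compute the discounts $\sigma_i^t=\big(U_i^t(R_i^{t-1})-U_i^t(R_i^{t-1}-b_i)\big)/b_i$.
2. Give the arriving query $j$ to an advertiser $i^*$ maximizing $\sigma_i^t\,b_{ij}$, breaking ties by index.
3. Put $a_{i^*}^t=b_{i^*j}$, and $a_i^t=0$ for $i\ne i^*$. Set $R_i^t=(R_i^{t-1}-a_i^t)^+$ for all $i$.

---

Here $R_i^t$ is the budget remaining after step $t$, so advertiser $i$ pays $B_i-R_i^m$ in total. The discounts $\sigma_i^t$ lie in $[0,1]$ and are determined by the first $t-1$ queries.

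### 3.2. A single advertiser

**LEMMA 3.1.** *For every sequence of queries, every advertiser $i$ and every $C\in[0,B_i]$,*

$$
B_i-R_i^m\ \ge\ C\big(1-\delta(k_i)\big)+\sum_{t=1}^m\sigma_i^t\Big(a_i^t-\frac Cm\Big).
\tag{4}
$$

PROOF. We drop the index $i$. The run of the algorithm does not depend on $C$, so (4) is affine in $C$. It is therefore enough to prove it for $C=0$ and for $C=B$.

The function $g_t(z)=U^t(R^{t-1})-U^t(R^{t-1}-z)$ is concave, and it agrees with the line $\sigma^tz$ at $z=0$ and at $z=b$. Hence

$$
g_t(z)\ge\sigma^tz\ \text{ for } z\in[0,b],\qquad g_t(z)\le\sigma^tz\ \text{ for } z\in\{0,b,2b,\dots\}.
\tag{5}
$$

Since $U^t$ vanishes on $(-\infty,0]$, we have $U^t(R^{t-1}-a^t)=U^t(R^t)$. The first half of (5), at $z=a^t$, thus reads

$$
\sigma^ta^t\le U^t(R^{t-1})-U^t(R^t).
\tag{6}
$$

*The case $C=0$.* As $U^t$ is 1-Lipschitz, (6) gives $\sigma^ta^t\le R^{t-1}-R^t$. Summing over $t$ gives (4).

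*The case $C=B$.* Let $N$ be Poisson with mean $k/m$, independent of $N^t$. Then $N^t+N$ is distributed as $N^{t-1}$, so $U^{t-1}(r)=\mathbb E[U^t(r-bN)]$. By the second half of (5),

$$
U^t(R^{t-1})-U^{t-1}(R^{t-1})=\mathbb E[g_t(bN)]\le\sigma^t\,b\,\mathbb E[N]=\sigma^t\,\frac Bm .
$$

Together with (6), this gives $\sigma^t(a^t-B/m)\le U^{t-1}(R^{t-1})-U^t(R^t)$. Summing over $t$,

$$
\sum_{t=1}^m\sigma^t\Big(a^t-\frac Bm\Big)\le U^0(B)-R^m .
$$

It remains to compute $U^0(B)$. Let $q_\ell=e^{-k}k^\ell/\ell!$ and $q_{-1}=0$, so that $\ell q_\ell=kq_{\ell-1}$. Then

$$
U^0(B)=b\sum_{\ell=0}^{\lfloor k\rfloor}(k-\ell)\,q_\ell=bk\sum_{\ell=0}^{\lfloor k\rfloor}(q_\ell-q_{\ell-1})=B\,\delta(k).
\tag{7}
$$

Substituting (7) into the preceding inequality gives (4) for $C=B$. $\square$

### 3.3. Summing over the advertisers

PROOF OF THEOREM 2.1. Let $\{x_{ij}\}$ be feasible for (1), with consumptions $C_i$. If query $j$ arrives in step $t$, then

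$$
\sum_i\sigma_i^ta_i^t=\max_i\,\sigma_i^tb_{ij}\ \ge\ \sum_i\sigma_i^t\,b_{ij}\,x_{ij},
\tag{8}
$$

because all terms are nonnegative and $\sum_ix_{ij}\le1$. Condition on the first $t-1$ queries. This fixes the discounts $\sigma_i^t$, while query $j$ still has probability $p_j$. The right side of (8) then has mean $\sum_i\sigma_i^tC_i/m$. Consequently

$$
\mathbb E\Big[\sum_i\sigma_i^t\Big(a_i^t-\frac{C_i}m\Big)\Big]\ge0\qquad\text{for every }t.
\tag{9}
$$

Apply Lemma 3.1 to each advertiser with $C=C_i$, add the inequalities, and take expectations. By (9), the expected revenue is at least $\sum_iC_i(1-\delta(k_i))$. $\square$

### 3.4. A tight example

The following standard example is not needed for the proof. It shows that the coefficient in Theorem 2.1 cannot be raised against the benchmark (1).

**PROPOSITION 3.2.** *For every real $k\ge1$ and every $\epsilon>0$, there is an instance with one advertiser, of budget-to-bid ratio $k$, on which every algorithm has expected revenue at most $(1-\delta(k)+\epsilon)\,\mathrm{OPT}$.*

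PROOF. Let the budget be $k$ and let $m\ge k$. Each query carries a bid of 1 with probability $k/m$, and a bid of 0 otherwise. Then $\mathrm{OPT}=k$. No algorithm earns more than $\min(k,X_m)$, where $X_m\sim\mathrm{Binomial}(m,k/m)$ counts the nonzero bids.

As $m\to\infty$, $X_m$ converges in distribution to a Poisson variable $X$ with mean $k$. The function $\min(k,\cdot)$ is bounded and continuous on $[0,\infty)$, so by (7),

$$
\mathbb E[\min(k,X_m)]\ \longrightarrow\ k-\mathbb E[(k-X)^+]=k\big(1-\delta(k)\big).\qquad\square
$$

For $k=3/2$ we have $\delta(k)=\frac32e^{-3/2}>0.334$, whereas $1/\sqrt{2\pi k}=1/\sqrt{3\pi}<0.326$. So no algorithm guarantees the ratio $1-\sqrt{\gamma/2\pi}$ at $\gamma=2/3$, as claimed in Remark 2.2.

## 4. ADVERSARIAL STOCHASTIC INPUTS

[Devanur et al. 2012] extend their theorem to an adversary who chooses a new distribution before each step, after seeing the history. Our proof covers this model too.

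Fix numbers $C_i\in[0,B_i]$ in advance. Require each chosen distribution to respect the bid bounds and to admit a feasible solution of (1) in which every advertiser $i$ consumes at least $C_i$. Lemma 3.1 is unaffected, since it holds for every sequence of queries. In (8), use the solution belonging to the distribution of step $t$. The discounts are nonnegative, so the conditional mean of the right side is at least $\sum_i\sigma_i^tC_i/m$, and (9) still holds. Hence Algorithm 1 earns at least $\sum_iC_i(1-\delta(k_i))$ in expectation, again without knowing the $C_i$'s.

## 5. CONCLUSION

The theorem of Devanur, Sivan and Azar reduces to one inequality that holds for each advertiser on every input sequence. That inequality is affine in the consumption, so unsaturated instances need neither a separate analysis nor extra information. Randomness enters only in (9), where the next query must have the right conditional distribution. That step fails under sampling without replacement, and we do not know whether the same coefficient can be achieved when a fixed set of queries arrives in random order.
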